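\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{On Achieving the Key Rate Splitting Region of the $2$-User Gaussian Z-Interference Channel Without Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the key rate splitting theorem of Somalatha and Mohapatra, an achievable secrecy rate region for the $2$-user Gaussian Z-interference channel with a shared key and average power constraints. The original scheme divides the confidential message into three parts and the key into two, and it combines two one-time pads with a wiretap code. The scheme given here divides neither the message nor the key. Each codeword of the interfering transmitter \emph{picks its cloud centre at random} from a public pool. Reliability then follows from Markov's inequality, and secrecy of the whole message from one use of Jensen's inequality. No coding theorem is invoked, and no Fourier--Motzkin elimination is needed. The resulting region contains the key rate splitting region for every split of the key. It holds for all channel gains and also under strong secrecy.
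\end{abstract}

\section{Introduction}
In the Z-interference channel (Z-IC), only one of the two transmitters disturbs the other user's receiver. If the message of this transmitter is confidential, its signal has to meet two competing demands. The disturbed receiver should find enough structure in the signal to remove part of it, and yet should learn nothing about the message. Somalatha and Mohapatra~\cite{SM} showed how a key of finite rate, shared by the interfering transmitter and its own receiver, helps to meet both demands. Their main result \cite[Theorem~1]{SM} is a rate region obtained by \emph{key rate splitting}: a fraction $\eta$ of the key encrypts a common message, and the rest supports a wiretap code for a private message.

This paper proves that result without assigning any data to the common layer. The disturbed receiver benefits from this layer only because the interfering codewords cluster around a limited number of cloud centres. The centres need not represent anything, so they can be assigned to the codewords at random. There is then no common message to encrypt, and hence no reason to split the key.

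\subsection{Related work}
The one-time pad~\cite{Shannon} and wiretap coding~\cite{Wyner} were combined in~\cite{KL} to find the secrecy capacity of the wiretap channel with a shared key. The proof in~\cite{SM} joins both with Han--Kobayashi message splitting~\cite{HK}. It uses a private codebook of bins and sections, typicality decoding and Fourier--Motzkin elimination. For secrecy, it removes the two encrypted message parts and refers to the resolvability method of~\cite{BL} for the third.

Several known ideas are used in the present paper. Indexing independent codewords by message, key and local randomness is the fictitious message scheme of Schaefer, Khisti and Poor \cite[Sec.~II-C]{SKP}, which is the closest construction to the one below. Inserting it into the private layer of~\cite{SM} would save one pad, but it would leave the split message, the split key, the other pad and the rate elimination. That the Han--Kobayashi region without secrecy can be reached without message splitting is known from the multicoding scheme of Kolte, \"Ozg\"ur and Permuter~\cite{KOP} and from Muramatsu's codes based on constrained random number generators~\cite{Mur}. Errors in the interferer's cloud centre are ignored, as in~\cite{CMGE}. The error estimates are the usual Markov relaxation of the random coding union bound~\cite{PPV}. The Jensen step is adapted from Hou and Kramer \cite[eq.~(9)]{HoK}, and the passage to an exponential leakage bound is in the manner of Hayashi~\cite{Hay}. Each of these steps is carried out in full below.

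\subsection{Contributions}
\begin{enumerate}
\item A code with randomly assigned cloud centres is shown to achieve a region with no key splitting parameter (Theorem~\ref{th:main}). The code uses no one-time pad. Its two auxiliary rates are the positive and negative parts of one number, so nothing has to be eliminated. One estimate establishes the secrecy of the entire message, and the only limit theorem needed is the law of large numbers.
\item The key rate splitting theorem follows by adding two inequalities (Corollary~\ref{co:split}). Its version with artificial noise is also recovered (Corollary~\ref{co:an}).
\item The same leakage estimate yields strong secrecy (Corollary~\ref{co:strong}), whereas the criterion adopted in~\cite{SM} is weak secrecy.
\end{enumerate}
The outer bounds of~\cite{SM} are separate results and are not treated here.

\section{System Model}
The model is that of~\cite{SM}. The channel is real and memoryless, with
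\begin{align}
Y_1&=h_{11}X_1+h_{21}X_2+Z_1,\nonumber\\
Y_2&=h_{22}X_2+Z_2, \label{eq:ch}
\end{align}
where $Z_i\sim\mathcal N(0,1)$ and the gains are arbitrary known constants. Boldface denotes sequences of the block length $n$, $\log$ is to base~$2$, and $x^+=\max\{x,0\}$.

Transmitter~$i$ sends a uniform message $W_i$ to receiver~$i$ subject to $\E\|\bX_i\|^2\le nP_i$, and it may use local randomness. A key $K$ of $\lfloor nR_K\rfloor$ uniform bits is known only to transmitter~$2$ and receiver~$2$. The variables $W_1,W_2,K$ are independent. A pair $(R_1,R_2)$ is \emph{achievable} if, at rates arbitrarily close to it, there are codes for which both error probabilities and $\frac1nI(W_2;\bY_1)$ vanish as $n\to\infty$. Secrecy is \emph{strong} if $I(W_2;\bY_1)$ itself vanishes.

An \emph{input distribution} is a law of real variables $(X_1,X_{2C},X_{2P})$ such that $X_1$ is independent of $(X_{2C},X_{2P})$ and $\E X_i^2\le P_i$, where $X_2=X_{2C}+X_{2P}$. It need not be Gaussian. With $Y_1,Y_2$ given by~\eqref{eq:ch}, write $U=X_{2C}$ and
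\begin{align*}
I_P&=I(X_{2P};Y_2|U)=I(X_2;Y_2|U),\\
I_E&=I(X_{2P};Y_1|X_1,U)=I(X_2;Y_1|X_1,U).
\end{align*}
The chain rule gives
\begin{equation}
I(X_2;Y_2)=I(U;Y_2)+I_P. \label{eq:chain}
\end{equation}
The output densities under this law are all denoted by $f$ and are distinguished by their arguments, as in $f(y_2)$ or $f(y_1|x_1,u)$. On sequences, $f$ is the product over the coordinates.

\section{Achievable Scheme}
The first subsection constructs and analyses the code. The second deduces the results of~\cite{SM}, and the third treats strong secrecy.

\subsection{Randomly Assigned Cloud Centres}
\begin{theorem}\label{th:main}
For every input distribution, all pairs $R_1,R_2\ge0$ satisfying the following are achievable:
\begin{align}
R_1&\le I(X_1;Y_1|U),\label{eq:r1}\\
R_1+R_2&\le I(X_1,U;Y_1)+I_P,\label{eq:r2}\\
R_2&\le I(X_2;Y_2),\label{eq:r3}\\
R_2&\le I_P-I_E+R_K.\label{eq:r4}
\end{align}
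\end{theorem}

\begin{proof}
The pool of centres and the local randomness are given the rates
\begin{equation}
R_0=(R_2-I_P)^+,\qquad R_J=(I_P-R_2)^+. \label{eq:aux}
\end{equation}
Fix $\delta>0$. Let $W_1$, $W_2$, $K$ and an independent uniform index $J$, drawn by transmitter~$2$, take respectively
\begin{align*}
M_1&=\lceil2^{n(R_1-\delta)}\rceil,& M_2&=\lceil2^{n(R_2-2\delta)}\rceil,\\
M_K&=2^{\lfloor nR_K\rfloor},& M_J&=\lceil2^{n(R_J+\delta)}\rceil
\end{align*}
values, and let $M_0=\lceil2^{nR_0}\rceil$.

\textbf{\emph{Codebook generation:}}
Draw $M_1$ codewords $\bx_1(w_1)\sim P_{X_1}^n$ and $M_0$ centres $\bu(t)\sim P_U^n$, all independently. Then, independently for each triple $l=(w_2,k,j)$, pick $\tau(l)$ uniformly from $\{1,\dots,M_0\}$ and draw
\[
\bx_2(l)\sim P_{X_2|U}^n\big(\cdot\,\big|\,\bu(\tau(l))\big).
\]
All these choices form the public codebook $\cC$.

\textbf{\emph{Encoding:}}
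With $L=(W_2,K,J)$, the transmitters send $\bX_1=\bx_1(W_1)$ and $\bX_2=\bx_2(L)$.

Put $T=\tau(L)$ and $\bU=\bu(T)$, and record the actual transmission in
\[
\cF=(W_1,L,T,\bX_1,\bU,\bX_2,\bY_1,\bY_2).
\]
Averaged over $\cC$, the five sequences in $\cF$ are jointly i.i.d.\ with the single-letter law. Given $\cF$, the unused words $\bx_1(w_1)$ and $\bu(t)$ are still independent with their original laws. For $l\ne L$, the construction also gives the following:
\begin{quote}
$(*)$ Given $\cF$, the event $\tau(l)=T$ has probability $1/M_0$. On this event $\bx_2(l)\sim P^n_{X_2|U}(\cdot|\bU)$, and on its complement $\bx_2(l)\sim P_{X_2}^n$.
\end{quote}

\textbf{\emph{Decoding and error probability analysis:}}
Receiver~$1$ maximizes $f(\bY_1|\bx_1(w_1),\bu(t))$ over $(w_1,t)$ and outputs $w_1$. Receiver~$2$ maximizes $f(\bY_2|\bx_2(w_2,K,j))$ over $(w_2,j)$ and outputs $w_2$. A receiver can err only if the total likelihood of the candidates with a wrong message is at least the likelihood of the true candidate, which is determined by $\cF$.

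At receiver~$1$, the likelihood of a candidate with $w_1\ne W_1$ has conditional mean $f(\bY_1|\bU)$ if $t=T$, and $f(\bY_1)$ otherwise. By Markov's inequality, the error probability given $\cF$ is at most
\begin{equation}
A_1=(M_1-1)\,\frac{f(\bY_1|\bU)+M_0f(\bY_1)}{f(\bY_1|\bX_1,\bU)}. \label{eq:A1}
\end{equation}
In the same way, $(*)$ bounds the error probability of receiver~$2$ given $\cF$ by
\begin{equation}
A_2=(M_2-1)M_J\,\frac{f(\bY_2|\bU)/M_0+f(\bY_2)}{f(\bY_2|\bX_2)}. \label{eq:A2}
\end{equation}

\textbf{\emph{Secrecy analysis:}}
Given $(W_1,W_2,\cC)$, the pair $(T,\bY_1)$ has density
\[
p(t,\by)=\frac1{M_KM_J}\sum_{l}\mathbf 1\{\tau(l)=t\}\,f(\by|\bX_1,\bx_2(l)),
\]
where $l$ runs over the $M_KM_J$ triples $(W_2,k,j)$. Compare this with the probability density
\[
q(t,\by)=f(\by|\bX_1,\bu(t))/M_0,
\]
which depends on $(W_1,\cC)$ only. The value $q(T,\bY_1)=f(\bY_1|\bX_1,\bU)/M_0$ is determined by $\cF$. By $(*)$, it is exactly the mean, given $\cF$, of each summand with $l\ne L$ at $(t,\by)=(T,\bY_1)$. Hence
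\begin{align}
I(W_2;\bY_1|\cC)&\stackrel{(a)}\le I(W_2;T,\bY_1|W_1,\cC)\nonumber\\
&\stackrel{(b)}\le\E\log\frac{p(T,\bY_1)}{q(T,\bY_1)}
\stackrel{(c)}\le\E\log(1+A_3), \label{eq:leak}
\end{align}
where the summand $l=L$ contributes
\begin{equation}
A_3=\frac{M_0}{M_KM_J}\,\frac{f(\bY_1|\bX_1,\bX_2)}{f(\bY_1|\bX_1,\bU)}. \label{eq:A3}
\end{equation}
Here (a) holds because $W_2$ is independent of $(W_1,\cC)$; (b) holds because the two sides differ by the mean divergence of the law of $(T,\bY_1)$ given $(W_1,\cC)$ from $q$; and (c) is Jensen's inequality conditioned on $\cF$.

\textbf{\emph{Passage to the limit:}}
Each single-letter density $f$ is a mixture of unit variance Gaussian densities, so $0<f<1$. Thus $-\log f$ is positive, and its mean is the corresponding differential entropy, which is finite since $\E Y_i^2<\infty$. The law of large numbers therefore applies in $L^1$ to every $\frac1n\log f$ above. Each of the five terms in \eqref{eq:A1}, \eqref{eq:A2} and \eqref{eq:A3} is then at most $2^{n(\xi_n-\delta)}$, where the respective variables $\xi_n$ converge in $L^1$ to
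\begin{align*}
R_1-I(X_1;Y_1|U)&\le0&&\text{by \eqref{eq:r1}},\\
R_1+R_0-I(X_1,U;Y_1)&\le0&&\text{by \eqref{eq:r1}, \eqref{eq:r2}, \eqref{eq:aux}},\\
R_2+R_J-R_0-I_P&=0&&\text{by \eqref{eq:aux}},\\
R_2+R_J-I(X_2;Y_2)&\le0&&\text{by \eqref{eq:chain}, \eqref{eq:r3}, \eqref{eq:aux}},\\
R_0-R_J-R_K+I_E&\le0&&\text{by \eqref{eq:r4}, \eqref{eq:aux}}.
\end{align*}
So the mean error probabilities, which are at most $\E\min\{1,A_i\}$ for $i=1,2$, vanish. With $\xi_n$ from the last line, \eqref{eq:leak} gives
\[
\tfrac1nI(W_2;\bY_1|\cC)\le\tfrac1n+\E(\xi_n-\delta)^+\to0.
\]

As functions of $\cC$, the error probabilities and the normalized leakage thus tend to zero in probability. Also $\frac1n\|\bX_i\|^2\to\E X_i^2$ in $L^1$, and so does its conditional mean given $\cC$, which is the power of the code. Hence there are fixed codebooks with vanishing errors and normalized leakage, and with powers at most $(1+\delta)P_i$. (If $P_i=0$, the input is zero.) For block length $N$, use such a code with $n=\lfloor N/(1+\delta)\rfloor$ and send zeros in the remaining slots. This meets the power constraints, and the rates approach $(R_1,R_2)$ as $\delta\to0$.
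\end{proof}

\subsection{Key Rate Splitting Region}
\begin{corollary}[{\cite[Theorem 1]{SM}}]\label{co:split}
Fix an input distribution, $0\le\eta\le1$ and $R_{2P}'\ge I_E$, and put
\[
S=\min\{I_P,\ I_P+(1-\eta)R_K-R_{2P}'\}.
\]
All pairs $R_1,R_2\ge0$ satisfying the following are achievable:
\begin{align}
R_1&\le I(X_1;Y_1|U),\nonumber\\
R_2&\le\min\{I(U;Y_1|X_1),I(U;Y_2),\eta R_K\}+S,\nonumber\\
R_1+R_2&\le I(X_1,U;Y_1)+S. \label{eq:SM}
\end{align}
\end{corollary}
\begin{proof}
Since $S\le I_P$, \eqref{eq:SM} and \eqref{eq:chain} give \eqref{eq:r1}--\eqref{eq:r3}. Adding $R_2\le\eta R_K+S$ to $S\le I_P+(1-\eta)R_K-I_E$ gives \eqref{eq:r4}.
\end{proof}

\textit{Remarks:}
\begin{itemize}
\item The best split can be read off. Fix the input distribution and let $R_K>0$. Every region \eqref{eq:SM} lies in the part of \eqref{eq:r1}--\eqref{eq:r4} where $R_2\le I(U;Y_1|X_1)+I_P$. The choice $R_{2P}'=I_E$, $\eta=(1-I_E/R_K)^+$ gives all of this part. Indeed, if $R_K\ge I_E$, then $S=I_P$ and $\eta R_K=R_K-I_E$. Otherwise both sets reduce to \eqref{eq:r1} and \eqref{eq:r4}.
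\item In~\cite{SM}, receiver~$2$ looks for the entire private index, of rate $R_{2P}+R_{2P}'+R_{2P}^{\oplus}$, while conditions (10) and (11) there bound only two partial sums of this rate by $I_P$. That argument needs an adjustment, such as counting the ciphertext towards the randomization as in \cite[Sec.~II-D]{SKP}. The issue does not arise here, and the region holds as stated.
\end{itemize}

The version with artificial noise is as follows, where $C(x)=0.5\log(1+x)$.

\begin{corollary}[{\cite[Corollary 1]{SM}}]\label{co:an}
Take nonnegative powers with $P_{1M}+P_{1A}\le P_1$ and $P_{2C}+P_{2P}\le P_2$. Put $\sigma^2=1+h_{11}^2P_{1A}$ and $\nu=\sigma^2+h_{21}^2P_{2P}$. For $0\le\eta\le1$, the region \eqref{eq:SM} is achievable with the values
\begin{align*}
I(X_1;Y_1|U)&=C(h_{11}^2P_{1M}/\nu),\\
I(U;Y_1|X_1)&=C(h_{21}^2P_{2C}/\nu),\\
I(X_1,U;Y_1)&=C\big((h_{11}^2P_{1M}+h_{21}^2P_{2C})/\nu\big),\\
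I(U;Y_2)&=C\big(h_{22}^2P_{2C}/(1+h_{22}^2P_{2P})\big),\\
I_P&=C(h_{22}^2P_{2P}),\\
R_{2P}'=I_E&=C(h_{21}^2P_{2P}/\sigma^2).
\end{align*}
The convex hull of the union of these regions is also achievable.
\end{corollary}
\begin{proof}
Let transmitter~$1$ add i.i.d.\ $\mathcal N(0,P_{1A})$ noise to its codeword. After dividing $Y_1$ by $\sigma$, the channel is again of the form \eqref{eq:ch}, with gains $h_{11}/\sigma$, $h_{21}/\sigma$, $h_{22}$ and with power $P_{1M}$ available to transmitter~$1$. Apply Corollary~\ref{co:split} with independent zero-mean Gaussian $X_1,X_{2C},X_{2P}$ of variances $P_{1M},P_{2C},P_{2P}$. For the convex hull, concatenate codes with independent messages and disjoint key bits. Energies and leakages add, and error probabilities at most add.
\end{proof}

\subsection{Strong Secrecy}
\begin{corollary}\label{co:strong}
Theorem~\ref{th:main} and Corollaries~\ref{co:split} and~\ref{co:an} hold under strong secrecy.
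\end{corollary}
\begin{proof}
It suffices to show that the right side of \eqref{eq:leak} vanishes, since the remaining steps are unchanged. Let $\Lambda=f(Y_1|X_1,X_2)/f(Y_1|X_1,U)$. Its numerator is less than $1$, so the inequality of arithmetic and geometric means gives
\[
2\Lambda^{1/2}\le 1+Y_1^2+\frac1{(1+Y_1^2)f(Y_1|X_1,U)}.
\]
The right side has mean $1+\E Y_1^2+\pi<\infty$. As $s$ decreases from $1/2$ to $0$, $(\Lambda^s-1)/s$ decreases to $\ln\Lambda$. Monotone convergence therefore gives $\frac1s\log\E\Lambda^s\to\E\log\Lambda=I_E$. Fix $s\in(0,1/2]$ with $\E\Lambda^s\le2^{s(I_E+\delta/2)}$. Since $s\ln(1+x)\le\ln(1+x^s)\le x^s$ for $x\ge0$, and $M_0/(M_KM_J)\le4\cdot2^{-n(I_E+\delta)}$,
\begin{align*}
\E\ln(1+A_3)&\le\frac1s\Big(\frac{M_0}{M_KM_J}\Big)^s(\E\Lambda^s)^n\\
&\le\frac2s\,2^{-ns\delta/2}\to0.\qedhere
\end{align*}
\end{proof}

\section{Conclusion}
The key rate splitting region of the Gaussian Z-IC can be achieved with an undivided message and an undivided key, by letting each codeword pick its cloud centre at random. The size of the pool controls the interference at receiver~$1$. The key enters the region only through the inequality $R_2\le I_P-I_E+R_K$, which comes from a single leakage estimate and also suffices for strong secrecy.

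\end{document}
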